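# Black-Box Self-Defense: The Exact Price of Knowing Other Websites Only by Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the self-defense problem of Quantitative Information Flow (QIF), a defender adds one row to a fixed channel. When the prior is unknown, the best row against an adversary who wants to recognize the defender is the center of the smallest $L_1$-ball enclosing the other rows. We ask how much of this protection survives when the $n$ other rows, which are distributions on $m$ observables, can only be sampled, $k$ times each.

There are three regimes, and we determine the minimax security in each. Fix $n$, let $m\to\infty$, and suppose that full knowledge gives Bayes security $b\in\{1/n,\dots,1\}$. If $k\ll m/\log m$, the best guarantee is $\frac1n+(1-\frac1n)(2b-1)^+$, which one sample already achieves. If $m/\log m\ll k\ll m$, it is $b^2+(1-b)/n$. If $k\gg m$, it is $b$. The middle value comes from a sharp geometric inequality: restricting the defender to mixtures of the other rows squares the security, up to the term $(1-b)/n$.

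We then consider website fingerprinting, where pages can be padded but not shrunk. For $1\ll k\ll m$, the adversary's advantage can be kept within a factor $3-2/n$ of the optimum, and no smaller factor is possible.

## I. Introduction

QIF [2] models a system as a channel from secrets to observables and measures how much the channel helps an adversary. Athanasiou, Chatzikokolakis and Palamidessi [1] introduced a design problem in which only one secret $s$ is under the designer's control. Their example is a website that wants its encrypted responses to resemble those of $n$ other sites, none of which cooperates. The other sites have output distributions $C_1,\dots,C_n$, and the defender chooses his own distribution $q$.

In the absence of constraints, two of their solutions are mixtures of the $C_t$. A weighted average defeats the $s$-distinguishing adversary when the prior is known, and any mixture minimizes the exact-guessing capacity. The solution for the $s$-distinguishing capacity is different. It is the center of a smallest enclosing ball (SEB), and it may lie outside the convex hull of the rows.

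This difference matters because an administrator learns about other sites by visiting them. A mixture is easy to produce in this way: he fetches a random page of a random site and reproduces what an eavesdropper would see. The SEB program, in contrast, takes the whole matrix as input, and the matrix becomes very wide once an observation includes several traffic features. Still, the defender does not need to write the center down. He only needs to emit one observation with roughly the right distribution. So we ask: *how many visits does it take to do better than imitating a random site?*

Formally, a defender receives $k$ independent samples from each row and outputs one of the $m$ observables. The distribution of this output is the new row. We compare its security with the optimum under full knowledge, in the worst case over channels.

Our contributions are the following:

- We prove that if some row has security $b$, then some mixture has security $b^2+(1-b)/n$, and that this is sharp (§III).
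- We determine the minimax security of a sampling defender in three regimes, separated by $k\asymp m/\log m$ and $k\asymp m$. The optimal strategies are the plain average, the best weighted average, and SEB, in this order (§IV).
- We show that for $n\ge3$ the SEB value can be approached if and only if $k/m\to\infty$ (§IV-C).
- Under the padding constraint of [1], we give a defender whose sample size is independent of $m$ and whose approximation factor is $3-2/n$. No defender with $o(m)$ samples has a better factor (§V).

All proofs are in the Appendix.

### A. Related Work

Both [1] and the earlier work on leakage-minimal channels [3] optimize over explicitly given data. Black-box methods in QIF, such as F-BLEAU [4], use samples to measure the leakage of a system. Here the samples are used to construct part of the system.

Valiant and Valiant [5] and Jiao, Han and Weissman [6] showed that estimating a total variation distance takes $\Theta(m/\log m)$ samples. We use their estimator to select a mixture. Our lower bounds borrow two techniques from this area: moment matching for Poisson mixtures [5], [7], and the use of heavy elements to hide collisions among light ones [8]. The estimation bounds do not imply ours, since a defender need not estimate anything. In fact, the logarithmic saving available for estimation turns out to be unavailable for sampling from the center.

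Producing samples without learning is the subject of sampling correctors [9] and sample amplification [10]. Both lines of work exhibit tasks for which generating is cheaper than learning. Our target is instead defined by a minimax problem over several unknown sources.

In hypothesis selection, one is given $n$ known distributions and samples from an unknown target. Bousquet, Kane and Moran [11] used total variation barycenters to obtain the optimal factor $2$. Aamand, Aliakbarpour, Chen and Silwal [12] showed that the factor becomes $3-2/n$ when the output must be a mixture. This is the closest result we know on the limits of mixtures, and the same constant appears in §V. In our problem the $n$ distributions are the unknowns, and the defender is not restricted to mixtures: we prove that a shortage of samples imposes that restriction on him.

Finally, the Cauchy–Schwarz step in our square law is analogous to the one in the Barnum–Knill bound [13].

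## II. Preliminaries

*Overlap and security.* The fixed secrets are $[n]=\{1,\dots,n\}$ with $n\ge2$, and the observables are $[m]$. We write $\mathcal D(S)$ for the set of distributions on $S$. The channel $C$ has rows $C_t\in\mathcal D([m])$, and $C^q$ is obtained by adding the row $q$ for the secret $s$. For $\lambda\in\mathcal D([n])$, the corresponding mixture is $\lambda C=\sum_t\lambda_tC_t$. The uniform mixture is $\bar C$.

For nonnegative vectors, let $|x|=\sum_ix_i$ and
$$\mathrm{ov}(x,y)=\sum_i\min(x_i,y_i),\qquad \beta(x,C)=\min_t\mathrm{ov}(x,C_t).$$
The function $\beta(\cdot,C)$ is concave, nondecreasing and $1$-Lipschitz in $L_1$. For distributions, $1-\mathrm{ov}$ is the total variation distance $\mathrm{tv}$.

We call $\beta(q,C)$ the *security* of $q$. It is the Bayes security [14] with respect to the $s$-distinguishing adversary, who guesses whether the secret is $s$. It determines both capacities of this adversary, for the gain function $g_s$ and the loss function $\ell_s$.

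**Theorem 1** ([1, Thm. 3]). *$\mathcal{ML}_{g_s}(C^q)=2-\beta(q,C)$ and $\mathcal{ML}_{\ell_s}(C^q)=1/\beta(q,C)$.*

The securities of the SEB center and of the best mixture are
$$\beta^\star(C)=\max_{q\in\mathcal D([m])}\beta(q,C),\qquad \beta^{\rm ch}(C)=\max_{\lambda\in\mathcal D([n])}\beta(\lambda C,C).$$
Both are at least $1/n$, because $\bar C\ge C_t/n$.

*Defenders.* A *$k$-sample defender* $D$ is any randomized map from $k$ independent samples of each row to one observable. There is no bound on its computation. We write $D(C)$ for the distribution of its output, averaged over the samples. As in [1], the adversary sees one observation. He knows $D$ and $C$, but not the samples.

A defender who first computes a row $\hat q$ and then draws from it is a special case. Concavity gives $\beta(D(C),C)\ge \mathrm E\,\beta(\hat q,C)$, so our impossibility results also bound the expected security of any learned row.

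*Estimating distances.* We use the following result.

**Theorem 2** ([5], [6]). *For all $\varepsilon,\delta>0$ there is a constant $c$ with the following property. For every $m\ge 2$, given $\lceil cm/\log m\rceil$ samples from each of two unknown distributions on $[m]$, one can estimate their total variation distance within $\varepsilon$ with probability at least $1-\delta$.*

Throughout, $n$ is fixed, $k=k(m)\ge1$, and limits are taken as $m\to\infty$.

## III. Optimizing $q$ over mixtures

We first determine what mixtures can guarantee. The answer depends on whether the weights may be adapted to the channel. For $b\in[1/n,1]$, define
$$A_n(b)=\frac1n+\Big(1-\frac1n\Big)(2b-1)^+,\qquad Q_n(b)=b^2+\frac{1-b}{n}.$$

### A. Weights fixed in advance

The difficulty for fixed weights is an outlier: all rows but one agree, and the defender does not know which one differs. The resulting bound is elementary.

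**Proposition 1.** *Let $b\in[1/n,1]$. If $\beta^\star(C)\ge b$, then $\beta(\bar C,C)\ge A_n(b)$. Conversely, there are channels $B^{(1)},\dots,B^{(n)}$ with $\beta^\star(B^{(u)})\ge b$ such that*
$$\min_u\beta(\lambda B^{(u)},B^{(u)})\le A_n(b)\qquad\text{for all }\lambda\in\mathcal D([n]).$$

For $b\le1/2$, this guarantee is the trivial value $1/n$.

### B. Weights adapted to the channel

Adapted weights can give an outlier its due, but another obstacle remains. Consider the channel
$$B=\frac14\begin{bmatrix}1&1&0&0&2&0&0&0\\0&1&1&0&0&2&0&0\\0&0&1&1&0&0&2&0\\1&0&0&1&0&0&0&2\end{bmatrix}.$$
The uniform distribution on the first four observables has security $1/2$. Every mixture spends half of its mass on the last four, each of which is useful against only one row, and the best mixture has security $3/8$. No channel with four rows and $\beta^\star=1/2$ is worse.

**Theorem 3** (Square law). *If $\beta^\star(C)\ge b\ge 1/n$, then $\beta^{\rm ch}(C)\ge Q_n(b)$. For every $b\in\{1/n,2/n,\dots,1\}$ there is a channel $B$ with $\beta^\star(B)=b$ and $\beta^{\rm ch}(B)=Q_n(b)$.*

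By Theorem 1, the $\ell_s$-capacity of the best mixture is at most the square of the optimal capacity, for any number of rows and observables.

## IV. Optimizing $q$ from samples

We now return to sampling defenders. The best security that can be guaranteed on channels of optimal security at least $b$ is
$$G_{k,m}(b)=\sup_D\ \inf_{C:\ \beta^\star(C)\ge b}\ \beta(D(C),C).$$

### A. What can be achieved

One sample produces $\bar C$. With enough samples to estimate distances, the defender can search for good weights. With enough samples to learn the rows, he can solve SEB for the empirical channel.

**Proposition 2.**

1. *If $k=\omega(m/\log m)$, there are defenders with $\beta(D(C),C)\ge\beta^{\rm ch}(C)-o(1)$, uniformly in $C$.*
2. *For every nonempty closed convex $\mathcal F\subseteq\mathcal D([m])$, there is a defender such that, for all $C$, we have $D(C)\in\mathcal F$ and $\beta(D(C),C)\ge\max_{q\in\mathcal F}\beta(q,C)-n\sqrt{m/k}$.*

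### B. What cannot be achieved

To leave the convex hull, a defender might favor observables that he has seen on several sites. Such collisions begin to appear at about $\sqrt m$ samples, so one could expect steady progress from that point on.

A small perturbation of the channel prevents this. Start from a fixed channel $B$ and split each column into many light columns. Then add decoy columns that have negligible total mass but account for almost all collisions, and leave most observables unused. An observable seen more than once is almost surely a decoy, and one never seen is almost surely unused. Outputting an observable seen exactly once amounts to playing a mixture. Below $m/\log m$ samples, further decoys also hide which weights are good.

**Lemma 1.** *Let $\mathcal B$ be a fixed finite set of channels with $n$ rows. Suppose that either $|\mathcal B|=1$ and $k=o(m)$, or $k=o(m/\log m)$. For every defender $D$ there is $\lambda\in\mathcal D([n])$ such that, for each $B\in\mathcal B$, some channel $C$ on $[m]$ satisfies*
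$$\beta^\star(C)\ge\beta^\star(B)-o(1),\qquad\beta(D(C),C)\le\beta(\lambda B,B)+o(1).$$
*The error terms do not depend on $D$.*

Applying the lemma to the extremal channels of §III gives our main result.

**Theorem 4.** *For $n\ge2$ and $b\in\{1/n,2/n,\dots,1\}$,*
$$\lim_{m\to\infty}G_{k,m}(b)=\begin{cases}A_n(b)&\text{if }k=o(m/\log m),\\ Q_n(b)&\text{if }k=\omega(m/\log m)\text{ and }k=o(m),\\ b&\text{if }k=\omega(m).\end{cases}$$

Table I evaluates the three limits in an example. The last column is $1-\beta/2$, the adversary's accuracy when the prior is split evenly between $s$ and the site farthest from it.

**Table I.** Limiting guarantees for $n=20$ and $b=1/2$.

| Samples per site | Optimal strategy | Security | $\ell_s$-capacity | Accuracy |
|---|---|---|---|---|
| $1\le k\ll m/\log m$ | Average | 0.05 | 20 | 97.5% |
| $m/\log m\ll k\ll m$ | Best mixture | 0.275 | 3.64 | 86.25% |
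| $k\gg m$ | SEB | 0.5 | 2 | 75% |

### C. Reaching the SEB value

For $n=2$ we have $A_2(b)=b$, so one sample is optimal. For larger $n$, Theorem 4 leaves open whether a large constant number of samples per observable is enough. It is not.

**Theorem 5.** *Let $n\ge3$. There are $k$-sample defenders with*
$$\sup_C\big(\beta^\star(C)-\beta(D(C),C)\big)\to0$$
*if and only if $k/m\to\infty$.*

## V. Use-case: Website Fingerprinting

Let the observables be page sizes, and let $p$ be the known size distribution of the defended site. Since padding can only increase sizes, the feasible rows are
$$\mathcal F_p=\{q\in\mathcal D([m]):\ q([1,i])\le p([1,i])\text{ for all }i\}.$$
This is the constraint used in the experiments of [1]. A *padding defender* knows $p$ and satisfies $D(C)\in\mathcal F_p$ for all $C$. We measure the adversary's advantage and its optimum by
$$\mathrm{adv}(q,C)=1-\beta(q,C)=\mathcal{ML}_{g_s}(C^q)-1,\qquad r(p,C)=\min_{q\in\mathcal F_p}\mathrm{adv}(q,C).$$

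Without constraints, the advantage of $\bar C$ is within a factor $2-2/n$ of the optimum by Proposition 1. Theorem 4 at $b=1-1/n$ shows that $o(m)$ samples cannot improve this factor. With padding, a sampled size may be smaller than the requested page, so we use the following *matching defender*:

1. Draw $x_1,\dots,x_k$ from $p$ and $z_1,\dots,z_k$ from $\bar C$, all independently.
2. Find a maximum matching in which $x_a$ may be paired with $z_{a'}$ whenever $x_a\le z_{a'}$.
3. Choose $a\in[k]$ uniformly. Output the partner of $x_a$ if it has one, and $x_a$ otherwise.

To serve an actual request, choose $a$ first and let $x_a$ be the size of the requested page. The procedure is optimal throughout the range $1\ll k\ll m$.

**Theorem 6.** *For all $m,k,p,C$, the matching defender is a padding defender and satisfies*
$$\mathrm{adv}(D(C),C)\le\Big(3-\frac2n\Big)r(p,C)+\frac3{\sqrt k}.$$
*Conversely, let $k=o(m)$ and $0\le\alpha<3-2/n$. There is $\gamma>0$ such that, for all large $m$ and a suitable $p$, every padding defender has a channel $C$ with $\mathrm{adv}(D(C),C)\ge\alpha\, r(p,C)+\gamma$.*

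For $k\gg m$ the factor drops to $1$, by Proposition 2.

## VI. Discussion and Conclusions

In [1], averages serve as baselines that SEB improves on. When the rows must be sampled, each of the plain average, the best weighted average and SEB is minimax optimal in its own range of sample sizes. Within each range, additional samples do not change the limiting guarantee.

These results are asymptotic and concern worst-case channels. They are consistent with the gains reported in [1] for 300 page sizes, where learning the rows is realistic. They become relevant when observations are rich enough to outnumber the crawled pages. A better guarantee in that setting requires assumptions on the structure of the traffic.

We have not determined $G_{k,m}$ inside the windows $k=\Theta(m/\log m)$ and $k=\Theta(m)$. Two further directions are to let $n$ grow with $m$, and to let the adversary observe several requests.

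## Appendix

### A. Proofs of Section III

**Proof of Proposition 1.** Let $a=(2b-1)^+$. By the triangle inequality through the center, $\mathrm{tv}(C_t,C_u)\le1-a$ for all $t,u$. Convexity gives
$$\mathrm{tv}(\bar C,C_t)\le(1-1/n)(1-a)=1-A_n(b).$$

For the converse, let row $u$ of $B^{(u)}$ be $(a,1-a,0)$ and let all other rows be $(a,0,1-a)$. The midpoint of these two vectors has security $(1+a)/2\ge b$. The overlap of $\lambda B^{(u)}$ with row $u$ is $a+\lambda_u(1-a)$, and some $u$ has $\lambda_u\le1/n$. ∎

**Proof of Theorem 3.** Let $q$ have security at least $b$. Scaling down the coordinatewise minimum of $q$ and $C_t$, we can write
$$C_{t,i}=q_if_{t,i}+z_{t,i},\qquad 0\le f_{t,i}\le1,\qquad \sum_iq_if_{t,i}=b,$$
with $z_t\ge0$ and $|z_t|=1-b$. For $\lambda\in\mathcal D([n])$, put $f^\lambda=\sum_t\lambda_tf_t$ and
$$\Phi(\lambda)=\sum_iq_i(f^\lambda_i)^2+(1-b)\sum_t\lambda_t^2 .$$
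Since $\sum_iq_if_i^\lambda=b$, Cauchy–Schwarz applied to each sum gives $\Phi(\lambda)\ge Q_n(b)$.

Let $\lambda$ minimize $\Phi$ on $\mathcal D([n])$, and let $e_t$ be the $t$-th unit vector. Then $\nabla\Phi(\lambda)\cdot(e_t-\lambda)\ge0$, while $\nabla\Phi(\lambda)\cdot\lambda=2\Phi(\lambda)$ by homogeneity. Hence $\frac12\partial_t\Phi(\lambda)\ge\Phi(\lambda)$ for every $t$.

We have $(\lambda C)_i\ge q_if^\lambda_i+\lambda_tz_{t,i}$, and $\min(x,y)\ge xy$ on $[0,1]^2$. Therefore, for every $t$,
$$\begin{aligned}\mathrm{ov}(\lambda C,C_t)&\ge\sum_iq_i\min(f_i^\lambda,f_{t,i})+\lambda_t(1-b)\\&\ge\sum_iq_if_i^\lambda f_{t,i}+\lambda_t(1-b)\\&=\tfrac12\partial_t\Phi(\lambda)\ \ge\ Q_n(b).\end{aligned}$$

For sharpness, let $b=j/n$. Take $n$ shared observables indexed by $\mathbb Z_n$, and one private observable for each row. Row $t$ puts mass $1/n$ on each of $t,\dots,t+j-1$, and mass $1-b$ on its private observable.

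The uniform distribution on $\mathbb Z_n$ has security $b$. Each column has at most $j$ nonzero entries, so every $q$ has average overlap at most $j/n$ with the rows. Thus $\beta^\star(B)=b$. By concavity and cyclic symmetry, the uniform mixture is a best mixture. Its security is $j\cdot b/n+(1-b)/n=Q_n(b)$. ∎

### B. Proofs of Section IV

**Proof of Proposition 2.** (1) Fix $\varepsilon>0$ and a finite $\varepsilon$-net $N$ of $\mathcal D([n])$ in total variation. Set aside one sample of each row. For any $(\lambda,t)\in N\times[n]$, the remaining samples provide $\lfloor(k-1)/2\rfloor$ independent samples from each of $\lambda C$ and $C_t$.

Apply Theorem 2 with $\delta=\varepsilon/(n|N|)$. For large $m$, a union bound shows that all distances $\mathrm{tv}(\lambda C,C_t)$ are estimated within $\varepsilon$ with probability at least $1-\varepsilon$. In that event, the weights $\hat\lambda\in N$ with the best estimated security satisfy $\beta(\hat\lambda C,C)\ge\beta^{\rm ch}(C)-3\varepsilon$.

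Output a draw from $\hat\lambda C$ using the reserved samples. By concavity, the resulting row has security at least $\beta^{\rm ch}(C)-4\varepsilon$. Now let $\varepsilon$ tend to zero slowly enough.

(2) Let $\hat C$ be the empirical channel and $\Delta=\max_t\mathrm{tv}(\hat C_t,C_t)$. Then
$$\mathrm E\Delta\le\frac12\sum_{t,i}\sqrt{C_{t,i}/k}\le\frac n2\sqrt{m/k}.$$
Output a draw from a maximizer of $\beta(\cdot,\hat C)$ on $\mathcal F$. This maximizer is within $2\Delta$ of optimal for $C$. Concavity gives the bound, and convexity of $\mathcal F$ gives feasibility. ∎

The lower bounds use two constructions and two auxiliary lemmas. For $h\in\mathbb N^n$ we write $y^h=\prod_ty_t^{h_t}$ and $h!=\prod_th_t!$.

*Copies.* Let $B$ have $d$ columns. Let $I_1,\dots,I_d\subseteq[m]$ be disjoint and nonempty, and let $U_j$ be uniform on $I_j$. We call $C$ an *$\varepsilon$-copy* of $B$ if $C_t\ge(1-\varepsilon)\sum_jB_{t,j}U_j$ for all $t$. The difference between the two sides has mass $\varepsilon$, and merging coordinates cannot decrease overlap. Hence, for all $w\in\mathcal D([d])$ and $q\in\mathcal D([m])$,
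$$\beta\Big(\sum_jw_jU_j,\,C\Big)\ge\beta(w,B)-\varepsilon,\tag{1}$$
$$\beta(q,C)\le\beta\big((q(I_j))_{j},\,B\big)+\varepsilon.\tag{2}$$

*The Poisson experiment.* Consider a random triple $(J,Y,H)$, where $J$ is a label and $Y\in\mathbb R_+^n$. Given $(J,Y)$, the coordinates of $H$ are independent Poisson variables with means $Y$. Draw independent triples $(J_i,Y_i,H_i)$ for $i\in[m]$, and set
$$S_t=\sum_iY_{i,t},\qquad C_{t,i}=Y_{i,t}/S_t,$$
with $C_t$ arbitrary if $S_t=0$.

For each $t$, list every observable $i$ with multiplicity $H_{i,t}$, in random order. Given all $(J_i,Y_i)$, the lists are independent, and list $t$ consists of $\mathrm{Poisson}(S_t)$ many independent samples from $C_t$. If every list has at least $k$ entries, run $D$ on the first $k$ entries of each and call the output $X$. Otherwise set $X=1$. Chebyshev's inequality for the lengths of the lists gives:

> **(P)** Given all $(J_i,Y_i)$, if every $S_t\ge3k/2$, then the law of $X$ is within $6n/k$ of $D(C)$ in total variation.

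The output $X$ is a randomized function of the counts alone, and the triples are independent. So, given $X$ and all the counts, the label $J_X$ has the law of $J$ given $H=H_X$. That is,
$$\Pr(J_X=j)=\sum_h\Pr(H_X=h)\,\Pr(J=j\mid H=h).\tag{3}$$

**Lemma 2.** *Let $0<\rho<R$, let $L\ge 1$ be an integer, and suppose $\delta=2L^2\rho/R\le1/2$. There is a signed measure $\tau$ on $[\rho,R]$, of total variation norm $\|\tau\|\le2\delta$, such that $\int P\,d\tau=P(0)-P(\rho)$ for every polynomial $P$ of degree at most $L$.*

*Proof.* Markov's polynomial inequality [15] states that $\|P'\|_{[0,R]}\le(2L^2/R)\|P\|_{[0,R]}$ in the supremum norm. Thus $|P(x)-P(\rho)|\le\delta\|P\|_{[0,R]}$ for $x\in[0,\rho]$. This gives $\|P\|_{[0,R]}\le2\|P\|_{[\rho,R]}$, and then
$$|P(0)-P(\rho)|\le2\delta\|P\|_{[\rho,R]}.$$
Extend the functional $P\mapsto P(0)-P(\rho)$ to the continuous functions on $[\rho,R]$ by Hahn–Banach, and apply the Riesz representation theorem. ∎

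**Lemma 3.** *Assume the hypotheses of Lemma 1 and $k\to\infty$. There is $\rho\to0$ such that, for large $m$, each $B\in\mathcal B$ with columns $c_1,\dots,c_d$ admits a triple $(J,Y,H)$ with $J\in\{0,\dots,d\}$ and the following properties.*

*(a) For $j\ge1$, $\Pr(J=j)=2k/(m\rho)$, and $Y=\rho c_j$ when $J=j$.*

*(b) $\mathrm E[Y_t\mathbf 1_{J=0}]=o(k/m)$ for every $t$.*

*(c) For $j\ge1$, uniformly in $h$, $\ \Pr(J=j\mid H=h)\le\sum_tB_{t,j}\mathbf 1_{h=e_t}+o(1)$.*

*(d) The laws of $H$ for different members of $\mathcal B$ are within $m^{-2}$ in total variation.*

*Proof.* Let $\kappa=2k/m$. Take $\rho=\sqrt{k/m}$ if $|\mathcal B|=1$, and $\rho=\sqrt{k/(m\log m)}$ otherwise. In both cases $\rho\to0$ and $\kappa/\rho\to0$. In the second case we also have $\rho\log m\to0$.

We will choose a decoy measure $W_B$ on $\mathbb R_+^n$ satisfying
$$W_B\ge\sqrt\rho\,\delta_{\mathbf 1},\qquad W_B(\mathbb R^n_+)=O(1/\rho),\qquad\int y_t\,dW_B=o(1),\tag{4}$$
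where $\delta_{\mathbf 1}$ is the point mass at $(1,\dots,1)$. Define the labels $j\ge1$ by (a). On $J=0$, distribute $Y$ according to $\kappa W_B$, and put all remaining probability at $Y=0$. This remainder is $1-O(\kappa/\rho)$, which exceeds $1/2$ for large $m$. Properties (a) and (b) follow.

For (c), note that
$$\Pr(J=j,H=h)\le\kappa\rho^{|h|-1}c_j^h/h!\,.$$
There are three cases.

- If $h=0$, then $\Pr(H=h)\ge1/2$, so the conditional probability is at most $2\kappa/\rho$.
- If $h=e_t$, then $\Pr(H=h)\ge\kappa e^{-n\rho}\sum_jB_{t,j}=\kappa e^{-n\rho}$, so it is at most $e^{n\rho}B_{t,j}$.
- If $|h|\ge2$, then (4) gives $\Pr(H=h)\ge\kappa\sqrt\rho\,e^{-n}/h!$, so it is at most $e^n\sqrt\rho$.

It remains to choose $W_B$. If $|\mathcal B|=1$, take $W_B=\sqrt\rho\,\delta_{\mathbf 1}$; property (d) is then vacuous.

Otherwise, let $L=\lceil\log_2m\rceil$ and $R=L/(8en)$, so that $\rho<1\le R$ for large $m$. Lemma 2 gives $\tau$ with $\|\tau\|=O(\rho L)=o(1)$. Define a signed measure $T_B$ by
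$$\int\varphi\,dT_B=\sum_j\int\varphi(xc_j)\,\frac{d\tau(x)}x .$$
Its variation measure $|T_B|$ has mass at most $d\|\tau\|/\rho$, and $\int y_t\,d|T_B|\le\|\tau\|$. Therefore
$$W_B=\sqrt\rho\,\delta_{\mathbf 1}+T_B+\sum_{B'\in\mathcal B}|T_{B'}|$$
satisfies (4).

For $1\le|h|\le L$, the quantity $\mathrm E[Y^h]/\kappa$ is a term independent of $B$ plus
$$\Big(\sum_jc_j^h\Big)\Big(\rho^{|h|-1}+\int x^{|h|-1}d\tau\Big).$$
If $|h|=1$, both factors equal $1$. If $|h|\ge2$, the second factor is $0$. So the moments of $Y$ up to degree $L$ do not depend on $B$.

Finally, expand
$$\Pr(H=h)=\sum_{a\ge0}\frac{(-1)^a\,\mathrm E[\,|Y|^aY^h]}{a!\,h!}.$$
The terms with $a+|h|\le L$ do not depend on $B$. Since $|Y|\le nR$, the absolute values of all other terms, summed over $a$ and $h$, total at most
$$\sum_{l>L}\frac{(2nR)^l}{l!}\le\sum_{l>L}\Big(\frac{2enR}l\Big)^l\le\sum_{l>L}4^{-l}\le m^{-2}.$$
This proves (d). ∎

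**Proof of Lemma 1.** A defender can ignore samples, so we may replace $k$ by $\max(k,\lceil\sqrt m\rceil)$ and assume $k\to\infty$. For $B\in\mathcal B$, run the Poisson experiment with the triple of Lemma 3, and let $I_j=\{i:J_i=j\}$.

For $j\ge1$, the size $|I_j|$ is binomial with mean $2k/\rho\to\infty$. Apply Chebyshev's inequality to these sizes, and Markov's inequality with (b) to the total rate of the columns labeled $0$. We obtain an event $\mathcal E$ of probability $1-o(1)$, determined by the $(J_i,Y_i)$, on which
$$\rho|I_j|=2k(1+o(1))\quad\text{and}\quad S_t=2k(1+o(1))\qquad\text{for all }j\ge1\text{ and all }t.$$
On $\mathcal E$, the channel $C$ is an $o(1)$-copy of $B$. By (1), $\beta^\star(C)\ge\beta^\star(B)-o(1)$.

Compute the numbers $\Pr(H_X=e_t)$ for one fixed member of $\mathcal B$. Their sum is at most $1$, so they are dominated by some $\lambda\in\mathcal D([n])$. By (d), changing the member changes the law of the entire array of counts by at most $1/m$. Hence $\Pr(H_X=e_t)\le\lambda_t+1/m$ for every $B\in\mathcal B$. Now (3) and (c) give
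$$\Pr(J_X=j)\le(\lambda B)_j+o(1).$$
By (P), it follows that $\mathrm E[D(C)(I_j)\mid\mathcal E]\le(\lambda B)_j+o(1)$. From (2), Jensen's inequality and monotonicity,
$$\mathrm E[\beta(D(C),C)\mid\mathcal E]\le\beta(\lambda B,B)+o(1).$$
Some outcome in $\mathcal E$ therefore provides the required channel. None of the error terms depends on $D$. ∎

**Proof of Theorem 4.** The three guarantees follow from Proposition 1, from Proposition 2(1) with Theorem 3, and from Proposition 2(2), respectively. The channel of Theorem 3 shows that $G_{k,m}(b)\le b$ for $m\ge2n$. This settles the third regime, and all regimes when $b=1$.

Let $b<1$ and $\gamma\in(0,1)$. For a channel $B$, let $B_\gamma$ be obtained by multiplying $B$ by $1-\gamma$ and appending a column with all entries $\gamma$. If $\beta^\star(B)\ge b$, then
$$\beta^\star(B_\gamma)\ge\gamma+(1-\gamma)b>b,\qquad\beta(\lambda B_\gamma,B_\gamma)\le\beta(\lambda B,B)+\gamma.$$

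In the first regime, apply Lemma 1 to $\{B^{(u)}_\gamma:u\in[n]\}$, with $B^{(u)}$ from Proposition 1. In the second, apply it to $\{B_\gamma\}$, with $B$ from Theorem 3. For large $m$, the resulting channels have $\beta^\star\ge b$. Hence $\limsup G_{k,m}(b)$ is at most $A_n(b)+\gamma$ and $Q_n(b)+\gamma$, respectively. Let $\gamma\to0$. ∎

**Proof of Theorem 5.** Sufficiency is Proposition 2(2). For necessity, suppose that the supremum tends to zero while $k/m$ is bounded along a subsequence, and restrict to that subsequence. Repeating a row does not change any security. A defender for $n$ rows therefore gives one for three rows with $nk$ samples per row. So we may assume $n=3$ and $k=cm$ for a fixed positive integer $c$.

Let $a=4c$ and fix $\delta\in(0,1)$ such that
$$(a-\delta)e^{-\delta}+ae^{\delta}<2a.\tag{5}$$
This is possible because the left side is $2a-\delta+O(\delta^2)$. Choose $Y$ by taking one of
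$$(a-\delta,a,0),\quad(a,a,0),\quad(a+\delta,a,0),\quad(3a-3\delta,0,0)$$
uniformly and applying a uniform permutation of the coordinates. The label $J$ records both choices. It has $24$ equally likely values $j$, with corresponding vectors $y_j$. Writing $\mathrm{med}$ for the median coordinate, we have
$$\mathrm E\,Y_t=\mathrm E\,\mathrm{med}(Y)=\mu,\qquad\text{where }\mu=(3a-\delta)/4\ge2c.$$

Run the Poisson experiment. Put $C'_{t,i}=Y_{i,t}/(m\mu)$ and $w_i=\mathrm{med}(Y_i)/(m\mu)$. With probability $1-o(1)$, every label has frequency $1/24+o(1)$. On this event (P) applies, $\|C_t-C'_t\|_1=o(1)$, and $|w|=1+o(1)$. By symmetry, we also have $\mathrm{ov}(w,C'_t)=v+o(1)$ for a constant $v$ independent of $t$. Hence $\beta^\star(C)\ge v-o(1)$.

The function $\psi_i(x)=\frac13\sum_t\min(x,C'_{t,i})$ has slope at least $2/3$ below $w_i$ and at most $1/3$ above it. Thus
$$\psi_i(q_i)\le\psi_i(w_i)+\tfrac12(q_i-w_i)-\tfrac16|q_i-w_i|.$$
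Summing over $i$ gives $\beta(q,C)\le v-\frac16\|q-w\|_1+o(1)$ for every distribution $q$. Our assumption now forces $\|D(C)-w\|_1=o(1)$, and so
$$24\Pr(J_X=j)\to\mathrm{med}(y_j)/\mu\qquad\text{for every }j.\tag{6}$$

On the other hand, (3) and Bayes' rule give $24\Pr(J_X=j)=F_m(y_j)$, where
$$F_m(y)=e^{-|y|}\sum_{h:\ \Pr(H=h)>0}\frac{\Pr(H_X=h)}{\Pr(H=h)}\,\frac{y^h}{h!}.$$
The function $x\mapsto e^xF_m(x,a,0)$ is a power series with nonnegative coefficients, and it converges at $a+\delta$. It is therefore convex on $[0,a+\delta]$. Apply convexity at $a-\delta$, $a$, $a+\delta$ and pass to the limit using (6). We get
$$2ae^a\le(a-\delta)e^{a-\delta}+ae^{a+\delta},$$
which contradicts (5). ∎

### C. Proofs of Section V

**Proof of Theorem 6.** *The guarantee.* Let $q=D(C)$ and $r=r(p,C)$, and let $q^\star\in\mathcal F_p$ attain $r$. The output is at least $x_a$, and $x_a$ has law $p$, so $q\in\mathcal F_p$.

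Let $w_i$ be the probability that $x_a$ is matched and its partner equals $i$. Then $w\le q$. Also $w\le\bar C$, because $kw_i$ is the expected number of matched $z$'s equal to $i$. Hence $\mathrm{tv}(q,\bar C)\le1-|w|$, which is the expected unmatched fraction.

By the deficiency form of Hall's theorem, the number of unmatched $z$'s is
$$\max_{0\le i\le m}\big(\#\{a:z_a\le i\}-\#\{a:x_a\le i\}\big).$$
For every $i$,
$$\bar C([1,i])-p([1,i])\le\bar C([1,i])-q^\star([1,i])\le\mathrm{tv}(\bar C,q^\star)\le r.$$
The Dvoretzky–Kiefer–Wolfowitz inequality [16] states that the maximal error of an empirical distribution function exceeds $\eta$ with probability at most $2e^{-2k\eta^2}$. The expected maximal error is thus at most $\sqrt{\pi/(2k)}$. Applying this to both samples gives $\mathrm{tv}(q,\bar C)\le r+3/\sqrt k$.

Finally, the rows are pairwise within $2r$, so $\mathrm{tv}(\bar C,C_t)\le(2-2/n)r$. The triangle inequality gives the claim.

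*The converse.* As before, assume $k\to\infty$. Fix $\varepsilon\in(0,1/n)$ with $3-2/n-(n-1)\varepsilon>\alpha$, and put $\theta=1-(n-1)\varepsilon$. Define two channels with $n+1$ columns each:

- $B$ has a shared column with all entries $1-\varepsilon$. For each $u\in[n]$, it has a column with entry $\varepsilon$ in row $u$ and $0$ elsewhere.
- $B'$ has a shared column with all entries $\theta$. For each $u\in[n]$, it has a column with entry $0$ in row $u$ and $\varepsilon$ elsewhere.

Let $M=\frac12[\,B\mid B'\,]$. Call the first $\lfloor m/2\rfloor$ sizes *low* and the others *high*. Let $p$ put mass $(1-\varepsilon)/2$ on the smallest low size and the rest on the smallest high size. Then $\mathcal F_p$ consists exactly of the distributions with low mass at most $(1-\varepsilon)/2$.

Run the Poisson experiment, using Lemma 3 for $\{B\}$ on the low sizes and for $\{B'\}$ on the high sizes. In each application, $m$ is replaced by the number of sizes in that half. As in the proof of Lemma 1, with probability $1-o(1)$ every $S_t$ equals $4k(1+o(1))$ and $C$ is an $o(1)$-copy of $M$. The sets $I_j$ lie in the corresponding halves.

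Consider the distribution on the columns of $M$ that gives $(1-\varepsilon)/2$ to the low shared column, $\theta/2$ to the high shared column, and $\varepsilon/2$ to each other high column. It has security $1-\varepsilon/2$, and spreading it uniformly over the sets $I_j$ gives a member of $\mathcal F_p$. By (1), every such copy has
$$r(p,C)\le\varepsilon/2+o(1).\tag{7}$$

Now let
$$\lambda_t=\Pr(X\text{ is low},\,H_X=e_t),\qquad\lambda'_t=\Pr(X\text{ is high},\,H_X=e_t),$$
and put $x=|\lambda|$. Then $|\lambda'|\le1-x$. Feasibility and (P) give $x\le(1-\varepsilon)/2+o(1)$.

Identity (3) holds separately in each half. Together with Lemma 3(c), it bounds the label probabilities of $X$ by the vector $[\,\lambda B\mid\lambda'B'\,]$, up to $o(1)$. By (P), (2) and Jensen's inequality, some copy $C$ as above satisfies
$$\beta(D(C),C)\le\beta\big([\,\lambda B\mid\lambda'B'\,],M\big)+o(1).$$

We bound the minimum over rows by the average overlap. The low shared column contributes at most $(1-\varepsilon)x$, and the other low columns at most $\varepsilon x/n$. The high shared column contributes at most $\theta/2$. The other high columns receive total mass $(n-1)\varepsilon|\lambda'|$, and each is nonzero in $n-1$ rows, so they contribute at most $(n-1)^2\varepsilon(1-x)/n$. The sum of the four bounds is
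$$\theta\Big(x+\frac12\Big)+\frac{(n-1)^2\varepsilon}n\ \le\ 1-\frac\varepsilon2\Big(3-\frac2n-(n-1)\varepsilon\Big)+o(1).$$
Combining this with (7) proves the converse, with $\gamma=\frac\varepsilon4\big(3-\frac2n-(n-1)\varepsilon-\alpha\big)$. ∎
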